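# On the Revenue Lost by the Lagrangean Allocation in the Network Design Game

Claude

*Autonomous unpublished manuscript*

**Abstract** Kubo and Kasugai obtained a stable allocation for the directed network design game by sharing a Lagrangean lower bound instead of the true cost. We ask how much less it can collect than the best stable tariff on the commodities, as a function of who sends to whom. Suppose that all commodities have the same routing costs. If no customer both sends and receives, we determine the worst ratio over all networks, up to a constant factor, for every traffic pattern. It is the maximum of $\sum_j\sqrt{n_j}$ over vertex-disjoint stars in the pattern with $n_1,n_2,\dots$ edges. For complete traffic from $p$ senders to $q$ receivers this is $\Theta(\sqrt{pq})$. If instead all traffic runs in both directions among $h$ customers, the worst ratio is $\Theta(\sqrt h)$ for every pattern. For one-way traffic without routing costs, the least Lagrangean bound compatible with a given stable tariff is the spectral norm of its origin–destination matrix, up to a factor $O(\sqrt{\log(2\min\{p,q\})})$.

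## 1 Introduction

This paper concerns the revenue that is given up when a lower bound is shared in place of the cost of a network. Kubo and Kasugai [12] replaced the cost of each coalition in the network design game by a Lagrangean bound, and gave an explicit vector in the core of the resulting game. On the strength of computational experience they proposed it as a close lower estimate of the true core. Their model distinguishes customers who send, customers who receive, and customers who exchange traffic in both directions. This suggests a question: *how does the worst error of the estimate depend on who sends to whom?*

We measure the error against the best tariff that charges no set of commodities more than its stand-alone cost, which is Faulhaber's test for the absence of cross-subsidy [7]. For uncapacitated facility location, linear programming prices lose nothing by this measure; see Goemans and Skutella [10]. Hougaard and Tvede [11] related the traffic pattern to the existence of the core in undirected networks.

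The closest earlier results concern integrality gaps. With $k$ commodities the gap is trivially at most $k$. Zosin and Khuller [14] constructed a gap of order $\sqrt k$ with one sender. To our recollection a gap of order $k$ for $k$ disjoint pairs is also known. Li and Laekhanukit [13] and Bodwin, Hoppenworth and Trabelsi [3] gave gaps polynomial in the number of nodes. Our contribution concerns the patterns between a single star and a matching, for which we know of no earlier matching bounds. For complete traffic from $p$ senders to $p$ other customers, for example, treating each sender separately cannot give an upper bound below order $p^{3/2}$, by [14]. We show that with common routing costs the worst loss has order $p$, and the integrality gap is $O(p\log 2p)$.

Section 2 contains the definitions. Section 3 bounds stable tariffs in terms of the Lagrangean bound, and constructs networks in which that bound is at most a constant times the spectral norm of a prescribed tariff. Section 4 treats one-way traffic, including routing costs that differ between commodities. Section 5 treats two-way traffic, and Section 6 lists what remains open.

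## 2 Problem Definition and Preliminaries

Let $G=(N,A)$ be a directed graph. Let $K$ be a nonempty set of commodities, each an ordered pair $(s,t)$ of distinct nodes joined by a path. Arc $e$ has a fixed cost $F_e\ge0$ and a routing cost $d^k_e\ge0$ for commodity $k$. The routing costs are *common* if $d_e^k=d_e$ for all $k$. The stand-alone cost of $R\subseteq K$ is

$$(1)\qquad C(R)=\min\Big\{F\Big(\bigcup_{k\in R}P_k\Big)+\sum_{k\in R}d^k(P_k)\ :\ P_k\text{ is a path for }k\Big\}.$$

The function $C$ is monotone and subadditive. The network design game is $c(S)=C(K(S))$ for $S\subseteq N$. Here $K(S)$ consists of the commodities whose origin (Case 1), destination (Case 2), or at least one end (Case 3) lies in $S$.

The Lagrangean bound $\bar c(N)$ is obtained by dualizing flow conservation. As in formulas (11) and (12) of [12], each flow variable remains bounded by 1. The Lagrangean dual equals the optimum over the convex hull of the constraints that are not dualized [9], and on each arc this hull is $0\le f_e^k\le y_e\le1$. Hence $L=\bar c(N)$ is the value of

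$$(2)\qquad \min\ \sum_{e}F_ey_e+\sum_k \mathbf E_{P\sim\mu_k}\,d^k(P)\quad\text{subject to}\quad \mu_k\{P:e\in P\}\le y_e\quad\forall e,k,$$

where $\mu_k$ is a probability distribution on the simple paths for $k$. The allocation of [12] is a sum of charges per commodity, and it collects exactly $L$. Deleting commodities does not increase $L$.

**Definition 1** A *stable tariff* is a vector $x\in\mathbf R_{\ge0}^K$ with $x(R)\le C(R)$ for all $R\subseteq K$. We write $T$ for the maximum of $x(K)$ over stable tariffs. When $L>0$, we call $T/L$ the *loss*.

Bill a stable tariff to the senders, to the receivers, or half to each. The result satisfies the core inequalities of Case 1, 2 or 3, respectively. So if $T=c(N)$, the core is nonempty in all three cases, and the loss is the ratio between the total of a core vector and the total of the Lagrangean allocation. By linear programming duality,

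$$(3)\qquad T=\min\Big\{\sum_R\alpha_RC(R)\ :\ \alpha\ge0,\ \sum_{R\ni k}\alpha_R\ge1\ \ \forall k\Big\}.$$

Mixing optimal designs with the weights $\alpha_R$ gives a solution of (2), so $L\le T\le c(N)$.

Let $O$ be the set of senders and $D$ the set of receivers, with $p=|O|$ and $q=|D|$. Their members are the *customers*; the number of other nodes is unrestricted. The pattern $K$ is *one-way* if $O\cap D=\emptyset$. It is *two-way* if $(s,t)\in K$ implies $(t,s)\in K$. We identify a tariff with the $O\times D$ matrix $X=(x_{st})$, which is zero outside $K$, and write $\|X\|$ for its largest singular value.

**Definition 2** Regard $K$ as a bipartite graph between $O$ and a disjoint copy of $D$. A *star forest* is a subgraph whose components are stars, with centers on either side. If the stars have $n_1,n_2,\dots$ edges, its value is $\sum_j\sqrt{n_j}$. We write $\sigma(K)$ for the largest value of a star forest in $K$.

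We fix an optimal solution $(y,\mu)$ of (2), and put $V=\sum_eF_ey_e$ and $\bar d_k=\mathbf E_{\mu_k}d^k(P)$. Then $L=V+\sum_k\bar d_k$ and $\mathbf E_{\mu_k}F(P)\le V$. In particular every stable tariff satisfies

$$(4)\qquad x_k\le C(\{k\})\le L .$$

We view arc $e$ as a directed segment of *length* $F_e$. If $F_e>0$, its routing cost is spread evenly along it. A *point* is an interior point of an arc with $F_e>0$ and $y_e>0$, and walks may start or end at points. For a point $z$ on $e$ put $y(z)=y_e$. Let $\nu$ be the measure on points with density $y$ with respect to length. Its total mass is $V$.

## 3 Stable Tariffs and the Lagrangean Lower Bound

We first bound tariffs from above. We test stability on designs that join several senders to several receivers through one point. These are the bunches, or junctions, of [4] and [5].

Suppose that routing costs are common, let $x$ be a stable tariff, and let $\Delta\ge0$. Put $x'_k=\max\{x_k-3\Delta,0\}$. Give each path $P$ for commodity $k$ the weight $w(P)=x'_k\mu_k(P)$, and call it *fast* if $d(P)\le\Delta$. Let $W_t$ be the total weight of the fast paths ending at $t$.

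**Lemma 1** *For any numbers $\beta_t\in(0,1]$,*

$$(5)\qquad \sum_{t\in D}\beta_tW_t\le\Big(8p+2\sum_{t\in D}\beta_t^2\Big)V .$$

**Proof:** Let $\mathcal P_t$ be the set of fast paths of positive weight ending at $t$. Each has positive length, because $3\Delta<x_k\le F(P)+\Delta$.

For a point $z$, let $a_s(z)$ be the least length of a walk from $s$ to $z$ with routing cost at most $2\Delta$. Let $b_t(z)$ be the least length of a walk from $z$ to $t$ with routing cost at most $\Delta$. These numbers lie in $(0,\infty]$.

Take $I\subseteq O$ and $J\subseteq D$ on which they are finite. Concatenating the walks serves each commodity in $I\times J$ at routing cost at most $3\Delta$. Stability, applied to the commodities in $I\times J$ with $x_k>3\Delta$, gives

$$(6)\qquad x'(I\times J)\le\sum_{s\in I}a_s(z)+\sum_{t\in J}b_t(z).$$

For $\ell>0$ define

$$H_t(z,\ell)=\sum_{s}\frac{x'_{st}}{\max\{a_s(z),\ell\}},\qquad g_t(z,\ell)=\sum_{\substack{P\in\mathcal P_t,\ z\in P\\ F(P)\ge\ell}}\frac{w(P)}{y(z)F(P)} .$$

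Let $J_0$ be a set of receivers with finite $b_t(z)$, and choose $\ell_t>0$ for $t\in J_0$. Apply (6) to $I=\{s:1/a_s(z)>\theta\}$ and $J=\{t\in J_0:1/\ell_t>\theta\}$, and integrate over $\theta>0$. This yields

$$(7)\qquad \sum_{t\in J_0}\Big(H_t(z,\ell_t)-\frac{b_t(z)}{\ell_t}\Big)\le p .$$

The paths for $(s,t)$ through $z$ have total weight at most $x'_{st}y(z)$. Any such path $Q$ that is counted in $g_t(z,\ell)$ has $\max\{a_s(z),\ell\}\le F(Q)$. Therefore

$$(8)\qquad H_t(z,\ell)\ge g_t(z,\ell).$$

Now let $z_0$ precede $z$ on a path $P\in\mathcal P_t$, and let $Q$ be a path from $s$ counted in $g_t(z_0,F(P))$. Follow $Q$ to $z_0$ and then $P$ to $z$. This walk has routing cost at most $2\Delta$ and length at most $2F(Q)$. The same count gives

$$(9)\qquad H_t(z,F(P))\ge\tfrac12\, g_t(z_0,F(P)).$$

Call $P\in\mathcal P_t$ *crowded* if $g_t(z_0,F(P))\ge\beta_t$ at some point $z_0$ in the first half of its length. Let $W_t'$ and $W_t''$ be the total weights of the uncrowded and the crowded paths in $\mathcal P_t$. We bound them separately.

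1. *Uncrowded paths.* Fix $t$ and $z$, and consider the uncrowded paths of $\mathcal P_t$ that have $z$ in their first half. If there are any, let $P^*$ be a shortest one. The sum of $w(P)/(y(z)F(P))$ over these paths is at most $g_t(z,F(P^*))<\beta_t$. Integrating against $\nu$ gives $W'_t/2\le\beta_tV$.

2. *Crowded paths.* Call the last $\beta_tF(P)/4$ units of a crowded $P\in\mathcal P_t$ its *tail*. Fix $z$, and let $J_0$ be the set of receivers $t$ for which $z$ lies in such a tail. For $t\in J_0$, let $\ell_t$ be the least length of a crowded path of $\mathcal P_t$ whose tail contains $z$. Then $b_t(z)/\ell_t\le\beta_t/4$, while (9) gives $H_t(z,\ell_t)\ge\beta_t/2$. So the term of $t$ in (7) is at least $H_t(z,\ell_t)/2$. By (8),
$$\frac12\sum_t\ \sum_{\substack{P\in\mathcal P_t\text{ crowded}\\ z\text{ in the tail of }P}}\frac{w(P)}{y(z)F(P)}\le p .$$
Integrating against $\nu$ gives $\sum_t\beta_tW_t''/8\le pV$.

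Since $W_t=W_t'+W_t''$, the two bounds give (5). ■

**Theorem 1** *If routing costs are common, then every stable tariff satisfies*

$$(10)\qquad x(I\times J)\le13\sqrt{|I||J|}\;L\qquad\forall I\subseteq O,\ J\subseteq D .$$

**Proof:** After deleting the other commodities, it suffices to show $x(K)\le13\sqrt{pq}\,L$. By (4) we may assume $L>0$. By reversing all arcs and commodities if necessary, we may assume $p\le q$.

Apply Lemma 1 with $\Delta=L/\sqrt{pq}$ and $\beta_t=\sqrt{p/q}$. The fast paths have total weight at most $10\sqrt{pq}\,V$. By (4) and Markov's inequality, the other paths have total weight at most $\sum_kL\bar d_k/\Delta=\sqrt{pq}\sum_k\bar d_k$. Hence $x'(K)\le10\sqrt{pq}\,L$. Finally, $x(K)-x'(K)\le3\Delta pq=3\sqrt{pq}\,L$. ■

We next construct networks in which the true cost has no economies of scale at all, while the Lagrangean bound is small.

**Theorem 2** *Let $K$ be one-way, and let $x\in\mathbf R^K_{\ge0}$ be nonzero. There is a network with zero routing costs in which $C(R)=x(R)$ for all $R\subseteq K$, and $L\le14\|X\|$.*

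**Proof:** Put $\lambda=\|X\|$. Apply the Perron–Frobenius theorem to each connected component of the support of $X$. It gives positive vectors $\xi,\eta$, the weights of Schur's test, with

$$(11)\qquad \sum_tx_{st}\eta_t\le\lambda\xi_s\quad\forall s,\qquad\quad\sum_sx_{st}\xi_s\le\lambda\eta_t\quad\forall t .$$

Let $m$ be a large integer and put $\kappa=3\lambda/m$. Let $u$ range over $\{0,\dots,m\}^O$ and $v$ over $\{0,\dots,m\}^D$. We say that $v$ *admits* the sender $s$ if

$$(12)\qquad \sum_{t:\ v_t/\eta_t\le r/\xi_s}x_{st}\le\kappa r\qquad\text{for }r=0,1,\dots,m .$$

Symmetrically, $u$ admits the receiver $t$ if $\sum_{s:\,u_s/\xi_s\le r/\eta_t}x_{st}\le\kappa r$ for $r=0,\dots,m$.

*Many vectors admit each customer.* We use a weighted form of Daniels' inequality [6], with the usual martingale proof. Fix $s$. Let the $Z_t$ be independent and uniform on $(0,1]$, and put $v_t=\lceil mZ_t\rceil$. Then (12) holds for $r=0$. For $r\ge1$ put

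$$\pi_t(r)=\min\Big\{1,\frac{r\eta_t}{m\xi_s}\Big\},\qquad Y_r=\sum_tx_{st}\eta_t\,\frac{\mathbf 1[Z_t\le\pi_t(r)]}{\pi_t(r)} .$$

The sequence $Y_m,Y_{m-1},\dots,Y_1$ is a nonnegative martingale, and its mean is at most $\lambda\xi_s$ by (11). The left side of (12) is at most $rY_r/(m\xi_s)$, so a failure of (12) forces $Y_r>3\lambda\xi_s$ for some $r$. By Doob's maximal inequality this has probability at most $1/3$. Thus at least $\frac23m^q$ vectors $v$ admit $s$. Likewise at least $\frac23m^p$ vectors $u$ admit a given $t$.

*The network.* For each pair $(u,v)$ take two *cells* $[u,v]_1$ and $[u,v]_2$. A cell is an arc of fixed cost $\kappa$ on two new nodes. Add the following arcs of cost zero, which enter a cell at its tail and leave it at its head. Here $\mathbf e_s,\mathbf e_t$ denote unit vectors.

- $s\to[u,v]_1$ whenever $u_s=0$ and $v$ admits $s$.
- $[u,v]_1\to[u+\mathbf e_s,v]_1$ whenever $u_s<m$.
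- $[u,v]_1\to[u,v]_2$.
- $[u,v]_2\to[u,v-\mathbf e_t]_2$ whenever $v_t>0$.
- $[u,v]_2\to t$ whenever $v_t=0$ and $u$ admits $t$.

Finally, add a direct arc $s\to t$ of fixed cost $x_{st}$ for each commodity. These arcs show that $C(R)\le x(R)$.

*The Lagrangean bound.* For commodity $(s,t)$, choose $(u,v)$ uniformly among the pairs in which $v$ admits $s$ and $u$ admits $t$. There are at least $\frac49m^{p+q}$ of them. Enter at $[u-u_s\mathbf e_s,v]_1$ and raise coordinate $s$ until $[u,v]_1$ is reached. Cross to $[u,v]_2$, lower coordinate $t$ to zero, and leave for $t$.

Each cell lies on at most $m+1$ of these paths. So we may take $y=9(m+1)/(4m^{p+q})$ on the cells, $y=1$ on the arcs listed above, and $y=0$ on the direct arcs. There are $2(m+1)^{p+q}$ cells, so for large $m$,

$$L\le\tfrac{27}{2}\lambda\,(1+1/m)^{p+q+1}\le14\lambda .$$

*The true cost.* Consider any design for $R$. A commodity that uses its direct arc is the only user of that arc, whose cost is its tariff. Any other commodity $(s,t)$ crosses from the first layer of cells to the second at exactly one pair $(u,v)$. Since $v$ cannot change in the first layer, nor $u$ in the second, $v$ admits $s$ and $u$ admits $t$. Assign the commodity to $(s,v)$ if $v_t/\eta_t\le u_s/\xi_s$, and to $(t,u)$ otherwise.

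Fix $v$. For each sender $s$, let $r_s$ be the largest value of $u_s$ at the crossing of a commodity assigned to $(s,v)$, or $0$ if there is none. By (12), these commodities have total tariff at most $\kappa r_s$.

Form the undirected grid graph on the cells $[\,\cdot\,,v]_1$ that the design uses, and take a spanning tree of each component. If $r_s>0$, some component contains cells with $u_s=0$ and with $u_s=r_s$. Its tree therefore has at least $r_s$ edges in direction $s$. Each edge has only one direction, and a forest has no more edges than vertices. Hence the design uses at least $\sum_sr_s$ cells $[\,\cdot\,,v]_1$, and their cost covers the tariffs assigned to all the pairs $(s,v)$.

The same argument in the second layer, with $u$ fixed, covers the tariffs assigned to the pairs $(t,u)$. No cell is counted twice, so $C(R)\ge x(R)$. ■

When there are no routing costs, the spectral norm in Theorem 2 is nearly optimal for each individual tariff. The proof uses dyadic rounding, as in [2].

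**Theorem 3** *If routing costs are zero, then every stable tariff satisfies*

$$(13)\qquad \|X\|\le120\sqrt{\log_2(2\min\{p,q\})}\;L .$$

**Proof:** Assume $p\le q$, and let $\xi,\eta$ be positive unit vectors. Round $\max\{\xi_s,p^{-1/2}\}$ up to a power of two $\xi'_s$, and round $\eta_t$ up to a power of two $\eta'_t$. Then $\|\xi'\|^2\le8$ and $\|\eta'\|^2\le4$. Let $\Lambda\le\log_2(2p)$ be the number of powers of two in $[p^{-1/2},1]$.

For each such power $\theta$, put $I_\theta=\{s:\xi'_s=\theta\}$. Apply Lemma 1 to the commodities with $s\in I_\theta$ and $\eta'_t\le\theta$, taking $\Delta=0$ and $\beta_t=\eta'_t/(\theta\sqrt\Lambda)$. Multiplying by $\theta^2\sqrt\Lambda$ gives

$$\sum_{s\in I_\theta,\ \eta_t'\le\theta}x_{st}\xi'_s\eta'_t\le\Big(8\sqrt\Lambda\,\theta^2|I_\theta|+\frac{2\|\eta'\|^2}{\sqrt\Lambda}\Big)L .$$

Summing over $\theta$, the pairs with $\eta'_t\le\xi'_s$ contribute at most $(8\|\xi'\|^2+2\|\eta'\|^2)\sqrt\Lambda\,L$.

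In each remaining pair, $\eta'_t$ is one of the same $\Lambda$ powers of two. The same argument in the reversed network bounds their contribution by $(8\|\eta'\|^2+2\|\xi'\|^2)\sqrt\Lambda\,L$. Thus $\xi^{\mathsf T}X\eta\le120\sqrt\Lambda\,L$. Since $X\ge0$, the supremum of the left side is $\|X\|$. ■

## 4 Loss under One-Way Traffic

To pass from Theorem 1 to an arbitrary pattern, we cover the pattern by rectangles.

**Lemma 2** *Every pattern $K$ is covered by sets $I_i\times J_i$ with $\sum_i\sqrt{|I_i||J_i|}\le2^{5/4}\sigma(K)$.*

**Proof:** Take a star forest of value $\sigma=\sigma(K)$. In a star with one edge, call both ends centers. Call the non-central vertices of larger stars leaves. Detaching a leaf lowers the value by at most $\sqrt2-1<1/2$. Optimality has three consequences.

1. Every vertex is covered. Otherwise join an uncovered vertex to a neighbor, first detaching that neighbor if it is a leaf.
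2. No edge of $K$ joins two leaves. Otherwise detach both and make that edge a new star.
3. If an edge joins a center of a star with $n$ edges to a leaf of another star with $n'$ edges, then $n'\le n+1$. Otherwise move the leaf to that center.

In a star with $n$ edges, give each center the weight $\omega=\sqrt n$ and each leaf the weight $\omega=1/\sqrt n$. The weights on each side sum to $\sigma$. The three facts give $\omega_s\omega_t\ge2^{-1/2}$ for all $(s,t)\in K$.

For $i\in\mathbf Z$ put $I_i=\{s:2^i\le\omega_s<2^{i+1}\}$ and $J_i=\{t:\omega_t>2^{-i-3/2}\}$. The sets $I_i\times J_i$ cover $K$. Moreover $\sum_i2^i|I_i|\le\sigma$, and summing a geometric series for each $t$ gives $\sum_i2^{-i}|J_i|\le2^{5/2}\sigma$. The Cauchy–Schwarz inequality finishes the proof. ■

We can now answer the question for one-way traffic in the full cost model of [12].

**Theorem 4** *Let a one-way pattern $K$ be partitioned into classes $K_1,\dots,K_\tau$. Let $\Gamma$ be the supremum of the loss over all networks in which commodities of the same class have the same routing costs. Then*

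$$(14)\qquad \frac1{14}\sum_{i=1}^\tau\sigma(K_i)\ \le\ \Gamma\ \le\ 31\sum_{i=1}^\tau\sigma(K_i).$$

*The lower bound holds for a network in which $C$ is additive, so that $T=c(N)$ and the core is nonempty in all three cases. The upper bound holds for every pattern, one-way or not.*

**Proof:** A stable tariff remains stable on each class. Theorem 1 and Lemma 2 give $x(K_i)\le13\cdot2^{5/4}\sigma(K_i)L\le31\sigma(K_i)L$. Summing over $i$ proves the upper bound.

For the lower bound, give each class its own copy of each of its customers, and take an optimal star forest in each class. Put $x_k=1/\sqrt n$ on the edges of a star with $n$ edges, and $x_k=0$ elsewhere. On the copies, the nonzero entries of $X$ form disjoint blocks, each a single row or column of Euclidean length 1. Hence $\|X\|=1$, while $x(K)=\sum_i\sigma(K_i)$.

Build the network of Theorem 2 on the copies. Add an arc from each sender to each of its copies, and from each copy of a receiver to that receiver. These arcs have no fixed cost. Their routing cost is zero for the class of the copy and $x(K)$ for the other classes. A design that uses an arc of the wrong class costs at least $x(K)$. So we still have $C(R)=x(R)$ for all $R$, and $0<L\le14$. ■

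With common routing costs the worst loss is therefore $\Theta(\sigma(K))$. For complete one-way traffic with $p\le q$, we have $\sigma\ge p\sqrt{\lfloor q/p\rfloor}\ge\sqrt{pq/2}$, and by Theorem 1 the worst loss is $\Theta(\sqrt{pq})$. For the same traffic it becomes $\Theta(p\sqrt q)$ if routing costs may depend on the sender, and $\Theta(pq)$ if they may depend on the commodity.

We next compare $L$ with the true cost, with no assumption on the core. Let $\delta(K)$ be the least number of star forests that partition $K$. It is at most the largest number of commodities at one receiver, and likewise at one sender. In particular $\delta(K)\le\min\{p,q\}$.

**Proposition 1** *If routing costs are common, then*

$$(15)\qquad c(N)\le31\,\big(4+2\ln\delta(K)\big)\,\sigma(K)\,L .$$

**Proof:** Put $R_0=K$. Given $R_j$, take an optimal solution $\alpha$ of (3) for the commodities $R_j$. Serve each set $R$ independently with probability $\min\{1,\alpha_R\}$, and let $R_{j+1}$ be the set of commodities still unserved. By Theorem 4, this round has expected cost at most $31\sigma(R_j)L$. Each commodity survives a round with probability at most $1/e$, so the process ends almost surely.

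The function $\sigma$ is monotone and subadditive. Split $K$ into $\delta=\delta(K)$ star forests and apply Jensen's inequality to each star. This gives $\mathbf E\,\sigma(R_j)\le\min\{1,\delta e^{-j/2}\}\,\sigma(K)$. The sum of these factors over $j\ge0$ is at most $4+2\ln\delta$. Since $C$ is subadditive, (15) follows. ■

Thus, for one-way patterns with bounded $\delta$ and common routing costs, the worst integrality gap $c(N)/L$ is also $\Theta(\sigma(K))$.

## 5 Loss under Two-Way Traffic

In Case 3 of [12], traffic runs in both directions. Here the shape of the pattern no longer matters. For example, with common routing costs, $h/2$ disjoint pairs have worst loss $\Theta(h)$ when traffic is one-way, but only $\Theta(\sqrt h)$ when it is two-way.

We use random hubs, a standard device for directed Steiner problems [8], together with the spanner theorem of Althöfer et al. [1]. That theorem states that for each integer $j\ge1$, an undirected graph with $n$ vertices and nonnegative edge weights has a spanning subgraph with at most $n\lceil n^{1/j}\rceil$ edges in which distances grow by a factor of at most $2j+1$. For $n\le h$ we take $j=\lceil\log_2h\rceil$. This gives a subgraph, which we call a *spanner*, with at most $2n$ edges and factor $\rho=2\lceil\log_2h\rceil+1$.

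**Theorem 5** *Let $K$ be any two-way pattern with $h$ customers. Every network with common routing costs satisfies $T\le c(N)\le O(\sqrt h)\,L$, with an absolute constant. Some network with zero routing costs has $T=c(N)\ge\sqrt h\,L/14>0$.*

**Proof:** For the second assertion, apply Theorem 2 with a new node $o$ as the only sender, the $h$ customers as receivers, and all tariffs equal to 1. Add a free arc from each customer to $o$. A path for $(s,t)\in K$ is the arc from $s$ to $o$ followed by a path from $o$ to $t$ in the earlier network. Hence $C(R)$ is the number of distinct receivers in $R$, and $L\le14\sqrt h$. Dividing one unit equally among the commodities entering each customer gives a stable tariff of total $h=c(N)$.

We turn to the first assertion. If $V=0$, then $c(N)\le\sum_k\bar d_k=L$, so assume $V>0$. Give each communicating pair $\varepsilon=\{s,t\}$ the weight $\bar d_\varepsilon=\bar d_{st}+\bar d_{ts}$, and let $E$ be the edge set of a spanner of this graph. Then $|E|\le2h$.

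Call a path for $k$ *short* if it lies in the support of $\mu_k$, has length at most $4V$, and has routing cost at most $4\bar d_k$. By Markov's inequality, the short paths have probability at least $1/2$. A *tour* of $\varepsilon=\{s,t\}$ is a closed walk made of a short path for $(s,t)$ and a short path for $(t,s)$. It has length at most $8V$ and routing cost at most $4\bar d_\varepsilon$. If we draw both paths from $\mu$ conditioned on being short, the tour passes each arc $e$ at most $4y_e$ times in expectation. Let $\ell_\varepsilon$ be the least length of a tour.

Draw $m=\lceil\sqrt h\rceil$ points, the *hubs*, independently from $\nu/V$. For $\varepsilon=\{s,t\}\in E$, consider pieces of its tours of four kinds: from $s$ to a hub, from a hub to $t$, from $t$ to a hub, and from a hub to $s$. Let $r_{\varepsilon,1},\dots,r_{\varepsilon,4}$ be the least lengths of these kinds, with value $\infty$ if no such piece exists.

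For $r<\ell_\varepsilon$, let $B$ be the set of points that lie within the first $r$ units of some tour read from $s$. The random tour spends length at least $r$ in $B$, so $r\le4\nu(B)$. Therefore $\Pr(r_{\varepsilon,1}>r)\le e^{-rm/(4V)}$. The other three kinds satisfy the same bound, and so $\mathbf E\min\{r_{\varepsilon,i},\ell_\varepsilon\}\le4V/m$. We fix hubs for which

$$(16)\qquad \sum_{\varepsilon\in E}\ \sum_{i=1}^4\min\{r_{\varepsilon,i},\ell_\varepsilon\}\le32\sqrt h\,V .$$

For each $\varepsilon\in E$ there are two possibilities.

1. *Some $r_{\varepsilon,i}\ge\ell_\varepsilon$.* Build a shortest tour of $\varepsilon$.
2. *All $r_{\varepsilon,i}<\ell_\varepsilon$.* Build the four shortest pieces. In an auxiliary graph on the hubs, join the hubs of the first two pieces, and also the hubs of the last two, by edges of weight $\bar d_\varepsilon$.

The fixed cost so far is bounded by (16). The ends of an auxiliary edge lie on two tours of the same pair. Together these tours form a closed walk of length at most $16V$ and routing cost at most $8\bar d_\varepsilon$. Take a spanner of the auxiliary graph, ignoring loops and all but the lightest of parallel edges. Build the closed walks of its edges, at a cost of at most $32mV\le64\sqrt h\,V$.

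Each $\varepsilon\in E$ is now connected in both directions with routing cost at most $(8+8\rho)\bar d_\varepsilon\le16\rho\bar d_\varepsilon$. Every arc on these routes is entirely covered by pieces and walks that we have paid for. By the first spanner, every communicating pair $\varepsilon$ is connected in both directions with routing cost at most $16\rho^2\bar d_\varepsilon$. Hence

$$c(N)\le96\sqrt h\,V+32\rho^2\sum_k\bar d_k=O(\sqrt h)\,L .\qquad ■$$

## 6 Concluding Remarks

We have determined the worst loss of the Lagrangean allocation, up to a constant factor, for every one-way pattern with any prescribed classes of routing costs, and for every two-way pattern with common routing costs. In both settings the worst order of loss already occurs in games with a nonempty core. The networks that show this have exponentially many nodes, so they do not conflict with the computational experience cited in [12].

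Three questions remain open. We do not know whether the factor $\ln\delta(K)$ is needed in Proposition 1, so for dense one-way patterns the worst value of $c(N)/L$ is determined only up to a logarithm. We do not know whether the logarithmic factor in Theorem 3 is needed. Finally, for patterns that are neither one-way nor two-way we have proved only upper bounds.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, "On Sparse Spanners of Weighted Graphs," *Discrete and Computational Geometry*, Vol. 9 (1993) pp. 81-100.

[2] Y. Bilu and N. Linial, "Lifts, Discrepancy and Nearly Optimal Spectral Gap," *Combinatorica*, Vol. 26 (2006) pp. 495-519.

[3] G. Bodwin, G. Hoppenworth and O. Trabelsi, "Bridge Girth: A Unifying Notion in Network Design," arXiv:2212.11944.

[4] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha and M. Li, "Approximation Algorithms for Directed Steiner Problems," *Journal of Algorithms*, Vol. 33 (1999) pp. 73-91.

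[5] C. Chekuri, G. Even, A. Gupta and D. Segev, "Set Connectivity Problems in Undirected Graphs and the Directed Steiner Network Problem," *ACM Transactions on Algorithms*, Vol. 7 (2011) Article 18.

[6] H. E. Daniels, "The Statistical Theory of the Strength of Bundles of Threads. I," *Proceedings of the Royal Society of London A*, Vol. 183 (1945) pp. 405-435.

[7] G. R. Faulhaber, "Cross-Subsidization: Pricing in Public Enterprises," *American Economic Review*, Vol. 65 (1975) pp. 966-977.

[8] M. Feldman, G. Kortsarz and Z. Nutov, "Improved Approximation Algorithms for Directed Steiner Forest," *Journal of Computer and System Sciences*, Vol. 78 (2012) pp. 279-292.

[9] A. M. Geoffrion, "Lagrangean Relaxation for Integer Programming," *Mathematical Programming Study*, Vol. 2 (1974) pp. 82-114.

[10] M. X. Goemans and M. Skutella, "Cooperative Facility Location Games," *Journal of Algorithms*, Vol. 50 (2004) pp. 194-214.

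[11] J. L. Hougaard and M. Tvede, "Trouble Comes in Threes: Core Stability in Minimum Cost Connection Networks," *European Journal of Operational Research*, Vol. 297 (2022) pp. 319-324.

[12] M. Kubo and H. Kasugai, "On the Core of the Network Design Game," *Journal of the Operations Research Society of Japan*, Vol. 35 (1992) pp. 250-255.

[13] S. Li and B. Laekhanukit, "Polynomial Integrality Gap of Flow LP for Directed Steiner Tree," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2022); arXiv:2110.13350.

[14] L. Zosin and S. Khuller, "On Directed Steiner Trees," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2002) pp. 59-63.
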